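\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nx}{{\bigcirc}}
\newcommand{\pv}{{\bigcirc}^{-}}
\newcommand{\lm}{\ensuremath{\textsl{datalog}_{lm}^{\circ}}}
\newcommand{\md}{\ensuremath{\textsl{datalog}_{m}^{\circ}}}
\newcommand{\AC}{\ensuremath{\mathrm{AC}^0}}
\newcommand{\ACC}{\ensuremath{\mathrm{ACC}^0}}
\newcommand{\NC}{\ensuremath{\mathrm{NC}^1}}
\newcommand{\LS}{\ensuremath{\mathrm{L}}}
\newcommand{\FO}{\ensuremath{\mathrm{FO}(<)}}
\newcommand{\Mon}{\ensuremath{\mathrm{MON}}}
\newcommand{\MOD}{\mathrm{MOD}}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Db}{\mathcal D}
\newcommand{\q}{\boldsymbol q}
\newcommand{\zs}{{\triangleright}}
\newcommand{\ze}{{\triangleleft}}
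\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\dom}{\operatorname{dom}}

\title{On the Undecidability of First-Order Rewritability for Disconnected
Linear Monadic Datalog Queries with Next and Previous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear monadic datalog queries whose only temporal operators are $\nx$ and $\pv$ (next and previous) and whose rule bodies need not be connected. Artale, Gnatenko, Ryzhikov and Zakharyaschev gave a decidable data complexity classification for connected queries of this kind and left the disconnected case open. We prove that first-order rewritability is undecidable in that case, even if all predicates are unary. So are membership in \AC, membership in $\ACC\setminus\AC$ and \NC-completeness (all non-uniform), without any complexity-theoretic assumption. We also construct infinitely many such queries that are pairwise inequivalent under \AC{} reductions, lie outside \AC, and are hard for no modular counting function. In contrast, containment is decidable when all predicates are unary. If one non-linear rule is allowed, \LS-hardness is undecidable too, provided that $\LS\not\subseteq\NC$.
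\end{abstract}

\section{Introduction}

The query language \md{} of~\cite{AGRZ} extends monadic datalog with the operators $\nx$ and $\pv$ of linear temporal logic LTL. Its queries are evaluated over finite sets of timestamped facts. Its linear fragment, with at most one IDB atom per rule body, is denoted \lm. This paper is about \emph{disconnected} rules, in which one object may react to what is true of another at about the same time, although no relation joins them.

\begin{example}\label{ex:guards}
A guard who hears an alarm stays informed while on duty, and briefs over the radio every colleague who checks in:
\begin{align*}
&\p{Informed}(X)\leftarrow \p{Alarm}(X),\\
&\p{Informed}(X)\leftarrow \p{OnDuty}(X)\wedge\pv\p{Informed}(X),\\
&\p{Informed}(X)\leftarrow \p{CheckIn}(X)\wedge\p{Informed}(Y).
\end{align*}
A derivation may have to pass through arbitrarily many guards. The query is nevertheless definable in the two-sorted first-order logic \FO. Indeed, somebody is informed at $t$ iff there was an alarm at some $s\le t$ such that, for each $u\in(s,t]$, some guard heard an alarm or checked in at a moment $u'\in[s,u)$ and was on duty throughout $(u',u]$. \hfill$\dashv$
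\end{example}

We ask whether an algorithm can recognise the queries that have such a rewriting. In each dimension taken alone it can. Boundedness of atemporal monadic datalog is decidable whether or not the rules are connected~\cite{CGKV}, and is in \textsc{PSpace} for linear programs~\cite{Meyden}. Rewritability stays decidable with disjunction~\cite{FKL}, whereas binary IDB predicates make boundedness undecidable~\cite{HKMV}. For propositional LTL queries, \FO-rewritability is decidable, as is the division into the cases \AC, $\ACC\setminus\AC$ and \NC-complete~\cite{KRSZ}. In two dimensions, rewritability of whole classes of ontology-mediated queries was studied in~\cite{AKKRWZ}.

The closest earlier work is that of Artale, Gnatenko, Ryzhikov and Zakharyaschev~\cite{AGRZ}. They classify connected \lm-queries into the three cases above and a fourth, \LS-hard, and give decision procedures. They obtain undecidability by putting the operator $\Diamond$ in front of binary atoms, and attribute the difference to the weak interaction between objects and time under $\nx$ and $\pv$. Disconnected \lm-queries are their third open problem. (A machine-checked study~\cite{Audit} reports counterexamples to some lemmas of~\cite{AGRZ} as stated. Our proofs use only the definitions of~\cite{AGRZ}.)

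We settle that problem negatively. Call a query \emph{role-free} if all of its predicates are unary. Without temporal operators, every role-free query is first-order rewritable. With them, role-free programs lie in the decidable monadic monodic fragment of first-order temporal logic~\cite{HWZ}. We prove the following, with circuit classes and reductions understood non-uniformly.
\begin{itemize}
\item For role-free \lm-queries, each of these properties is undecidable: \FO-rewritability, membership in \AC, membership in $\ACC\setminus\AC$, \NC-hardness and \NC-completeness (Theorem~\ref{thm:main}).
\item With one non-linear rule, \LS-hardness and membership in \NC{} are undecidable as well, if $\LS\not\subseteq\NC$ (Theorem~\ref{thm:nonlinear}).
\item There are infinitely many role-free \lm-queries, pairwise inequivalent under \AC{} reductions, that are outside \AC{} and hard for no function $\MOD_p$ (Theorem~\ref{thm:hierarchy}). None of them is \LS-hard or equivalent to a regular language.
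\item Containment of role-free \md-queries is decidable (Theorem~\ref{thm:containment}).
\end{itemize}
The constructions behind the first three results use both $\nx$ and $\pv$.

The last result shows what makes the first one difficult. The usual way to prove boundedness undecidable is to let one part of a program follow an encoded computation while another detects errors in the encoding. Here one can decide whether some database satisfies one query and falsifies another, so two queries cannot single out the correct halting computations.

We instead limit the amount of information that can pass through a stretch of time. Objects in the data make assertions about time points, and contradictory assertions create shortcuts that erase the distinction between neighbouring points. The number of points that remain distinguishable is governed by a combinatorial problem on data words, into which we encode counter machines by a self-referential protocol. If this number is bounded, the query composes order-preserving maps on a fixed finite chain, which is first-order definable. If it grows polynomially, the query evaluates Boolean formulas.

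Several ingredients have precedents. The connection between width and circuit depth in planar reachability is due to Barrington, Lu, Miltersen and Skyum~\cite{BLMS}. Our data word problem is related in spirit to population control~\cite{BDGGG} and lossy tiling~\cite{BCC}, and our protocol to Mayr's use of a budget to force faultless runs of unreliable counter machines~\cite{Mayr}. We also use the colouring technique of Cole and Vishkin~\cite{CV}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:spec} studies the data word problem, and Section~\ref{sec:program} translates it into queries. Section~\ref{sec:undec} derives undecidability, Section~\ref{sec:further} treats intermediate queries and containment, and Section~\ref{sec:concl} lists open questions. Proofs not given in the main text are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[a,b]$ for an interval of integers and $[\varphi]$ for the truth value, $0$ or $1$, of a statement $\varphi$.

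\subsection{Temporal Datalog}

Only unary predicates are needed. A \emph{temporal database} $\Db$ consists of a finite interval $\mathrm{tem}(\Db)\subseteq\mathbb Z$ and a finite set of facts $P(a,t)$, where $a$ is an \emph{object} and $t\in\mathrm{tem}(\Db)$. A role-free \md-\emph{program} $\pi$ is a finite set of rules
\[
P(X)\leftarrow \nx^{k_1}P_1(X_1)\wedge\dots\wedge\nx^{k_n}P_n(X_n),
\]
where $X\in\{X_1,\dots,X_n\}$ and $k_i\in\mathbb Z$. Negative powers stand for iterations of $\pv$, so $\nx^kP(a)$ is true at $t$ iff $P(a)$ is true at $t+k$. An operator in front of a conjunction applies to each conjunct. Predicates occurring in heads are \emph{IDB} predicates. The others are \emph{EDB} predicates, and only these occur in databases. A rule is \emph{linear} if its body has at most one IDB atom, and \lm-programs have only linear rules.

The rules hold at all times in $\mathbb Z$. We say that $P$ \emph{holds at} $t$ if the least model of $\pi$ and $\Db$ contains $P(a,t)$ for some $a$. A \emph{query} is a pair $\q=(\pi,G)$. Its \emph{answers} are the pairs $(a,t)$ with $t\in\mathrm{tem}(\Db)$ and $G(a,t)$ in the least model. The query is \emph{\FO-rewritable} if its answers over all $\Db$ are defined by one first-order formula with a sort for objects and a sort for $(\mathrm{tem}(\Db),<)$. The \emph{complexity} of $\q$ is that of recognising its answers when $\Db$ is given as a table of bits. Every \FO-rewritable query is in \AC.

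\subsection{Circuits and Monotone Maps}

Circuit classes are non-uniform, depth refers to unbounded fan-in circuits, and reductions are many-one \AC{} reductions. A \emph{projection} is a reduction in which each output bit is a constant or a literal. For $p\ge2$, the function $\MOD_p$ tests whether the number of ones in its input is divisible by $p$.

The \emph{average sensitivity} of a Boolean function is the expected number of bits of a uniformly random input whose flipping changes the value. Boppana~\cite{Boppana} proved that, for an absolute constant $\gamma$,
\begin{equation}\label{eq:boppana}
\text{a circuit of size $S\ge2$ and depth $d$ has average sensitivity at most $(\gamma\log S)^d$.}
\end{equation}
In particular, parity is not in \AC, and so no \NC-hard problem is.

An instance of the problem \Mon{} of \emph{width} $n\ge1$ and \emph{length} $m$ consists of non-decreasing maps $f_1,\dots,f_m\colon[0,n]\to[0,n]$, given by the bits $[f_i(v)=v']$. It is positive if $f_m(\cdots f_1(0)\cdots)=n$. The following lemma is a variant of known results on grid graphs~\cite{BLMS,ABCDR}. We include a proof because we need it for growing width.

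\begin{lemma}\label{lem:mon}
$(i)$ A Boolean formula of depth $d\ge1$ and size $s$ reduces by a projection to \Mon{} with width $2d+2$ and length $O(ds)$. Hence \Mon{} is \NC-hard.

$(ii)$ \Mon{} has circuits of size $\mathrm{poly}(n,m)$ and depth $O(n)$. For fixed $n$, it is first-order definable over the ordered set of indices of the maps.
\end{lemma}

\section{Automata-Theoretic Tools: Specifications and Capacity}\label{sec:spec}

A \emph{data word} over a finite alphabet $\Sigma$ is a sequence $w=(\sigma_1,d_1)\dots(\sigma_\ell,d_\ell)$ of letters $\sigma_t\in\Sigma$ paired with arbitrary \emph{tokens} $d_t$. For a tuple $\bar x=(x_1,\dots,x_k)$ of tokens, let $w[\bar x]$ be the word whose $t$th symbol is $(\sigma_t,[d_t=x_1],\dots,[d_t=x_k])$.

A \emph{$k$-specification}, for $k\ge1$, is a regular language $\Lc\subseteq(\Sigma\times\{0,1\}^k)^*$. A data word $w$ \emph{serves} a set $\Gamma$ of tokens if every token of $\Gamma$ occurs in $w$ and $w[\bar x]\in\Lc$ for all $\bar x\in\Gamma^k$. The \emph{capacity} $c_\Lc(\ell)$ is the largest size of a set served by a word of length at most $\ell$.

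We describe specifications by conditions of the form `for all $x_1,\dots,x_k\in\Gamma$, $\varphi$', where $\varphi$ is a monadic second-order (MSO) property of $w[\bar x]$. An automaton can be computed from $\varphi$. As served tokens occur in $w$, such a $\varphi$ can also test whether $x_i=x_j$.

\begin{theorem}\label{thm:spec}
From a deterministic two-counter machine $M$, started with empty counters, one can compute a $6$-specification $\Lc_M$ with the following properties. If $M$ halts, the capacity of $\Lc_M$ is bounded. Otherwise, any $n$ tokens are served by a word of length $O(n^4)$.
\end{theorem}

We first recast $M$. A \emph{token machine} $\Tc$ has finitely many states, including $q_{\mathrm{in}}$ and $q_{\mathrm{acc}}$, finitely many colours, including $0$, and a set of instructions. A configuration on a finite set $\Gamma$ is a state together with a colouring of $\Gamma$. Instructions are of two kinds. A \emph{move} $(p,c,c',p')$ changes the state from $p$ to $p'$ and recolours one token from $c$ to $c'$. A \emph{test} $(p,c,p')$ changes the state from $p$ to $p'$ if no token has colour $c$. The machine \emph{accepts} $\Gamma$ if it can reach $q_{\mathrm{acc}}$ from the \emph{initial} configuration, which has state $q_{\mathrm{in}}$ and all tokens coloured $0$.

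Let $\Tc_M$ have colours $0,1,2,3$ and simulate each step of $M$ as follows. It first recolours a token from $0$ to $3$. It then increments counter $i$ by recolouring from $0$ to $i$, decrements it by recolouring from $i$ to $3$, or finds it empty by a test. The state $q_{\mathrm{acc}}$ is new, and is entered from any other state by a test that no token has colour $0$. If $M$ does not halt, colour $0$ is eventually exhausted, so $\Tc_M$ accepts every finite set. If $M$ halts after $h$ steps, $\Tc_M$ accepts no set of more than $2h$ tokens.

It would be useless to specify that $w$ lists an accepting run. The word may contain tokens outside $\Gamma$, and a move applied to such a token changes the state at no cost to $\Gamma$. This cannot be forbidden, since a word serving $\Gamma$ also serves its subsets. Our remedy is to allow a move with token $d$ only after \emph{all the other tokens have been accepted} in a recursive call. If $\Gamma$ cannot be accepted, this certifies that $d\in\Gamma$.

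Formally, we require $w$ to be a sequence of \emph{lines}. A line consists of a header followed by positions whose letters are colours. The header of line $i$ carries a token $d_i$, and its letter gives a state $q_i$ and an \emph{action}, which is either $\p{call}$ or an instruction of $\Tc$. The line defines a partial colouring $\kappa_i$ of $\Gamma$: $\kappa_i(y)$ is the colour at the first non-header position of the line with token $y$, if there is one. The conditions are as follows.
\begin{description}
\item[(S1)] The first line is a call. The last has state $q_{\mathrm{acc}}$ and a total colouring.
\item[(S2)] If line $i$ is a call, then $q_i=q_{\mathrm{in}}$ and $\kappa_i$ takes no value other than $0$.
\item[(S3)] If line $i$ is a test $(p,c,p')$, then $q_{i-1}=p$, $q_i=p'$, $\kappa_i=\kappa_{i-1}$, and $c$ is not a value of $\kappa_i$.
\item[(S4)] If line $i$ is a move, then $q_{i-1}=q_{\mathrm{acc}}$ and $\dom\kappa_i\subseteq\dom\kappa_{i-1}\cup\{d_i\}$.
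\item[(S5)] If line $i$ is a move and $d_i\in\Gamma$, then an earlier line is a call with token $d_i$. The last such line has a number $j>1$, and $(q_i,\kappa_i)$ results from $(q_{j-1},\kappa_{j-1})$ by applying the move to $d_i$.
\end{description}

\begin{lemma}\label{lem:protocol}
These conditions define a $2$-specification. If some word serves a non-empty set $\Gamma$, then $\Tc$ accepts $\Gamma$. If $\Tc$ accepts all finite sets, then any $n$ tokens are served by a word of length $2^{O(n^2)}$.
\end{lemma}

To shorten the words, we run this protocol on classes of triples of tokens, and insist that $(x,y,z)$ and $(y,z,u)$ lie in different classes. Ramsey's theorem forces the number of classes to grow with $n$, yet $O(\log\log n)$ classes are enough.

\begin{lemma}\label{lem:compress}
From a $2$-specification $\Lc$ one can compute a $6$-specification $\Lc'$ such that:
$(i)$~if $c_\Lc$ is bounded, so is $c_{\Lc'}$;
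$(ii)$~if any $n$ tokens are served for $\Lc$ by a word of length $2^{O(n^2)}$, then any $n$ tokens are served for $\Lc'$ by a word of length $O(n^4)$.
\end{lemma}

Theorem~\ref{thm:spec} follows by applying Lemma~\ref{lem:protocol} to $\Tc_M$ and then Lemma~\ref{lem:compress}. We will also need capacities that are unbounded but small.

\begin{lemma}\label{lem:slow}
For each $r\ge1$, there is a specification $\Lc_r$ such that, for $n\ge1$, a shortest word serving $n$ tokens has length between $2^{n^r-1}$ and $r\,2^{n^r}$.
\end{lemma}

\section{From Specifications to Linear Queries with $\nx$ and $\pv$}\label{sec:program}

The next theorem says that a query can behave like \Mon{} with the width limited by the capacity of any given specification.

\begin{theorem}\label{thm:transfer}
From a specification $\Lc$ one can compute a role-free \lm-query $\q_\Lc$, with at most two variables per rule, that has the following properties.
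\begin{enumerate}
\item[$(i)$] If $c_\Lc$ is bounded, then $\q_\Lc$ is \FO-rewritable.
\item[$(ii)$] On inputs of length $N$, $\q_\Lc$ has circuits of polynomial size and depth $O(c_\Lc(N)+1)$.
\item[$(iii)$] $\q_\Lc$ reduces to \Mon.
\item[$(iv)$] If a word of length $\ell$ serves $n\ge1$ tokens, then \Mon{} with width $n$ and length $m$ reduces by a projection to $\q_\Lc$ on databases of size $\mathrm{poly}(\ell,m)$.
\end{enumerate}
\end{theorem}

The timeline will be divided into zones. A predicate $V$ holds on an initial segment of each zone, and the data say how this segment determines the one in the next zone. Time points in a zone play the role of tokens. Each zone must come with objects, called witnesses, that point to some of its time points and assert how these compare with the token at each position. The program does not test the assertions. But whenever two of them are contradictory, it lets $V$ pass over the points concerned. We will show that the points at which $V$ can still stop form a served set.

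\subsection{Witnesses}

Let $\Lc$ be a $k$-specification over $\Sigma$. Take new letters $\zs,\ze,\rho,\#_1,\dots,\#_k$ and consider words
\[
\zs\ \rho^n\ \alpha\ \beta\ \ze,\qquad n\ge1,\quad\alpha\in\{\#_1,\dots,\#_k\}^*,\quad\beta\in\Sigma^*.
\]
The only \emph{$1$-block} of such a word is $\alpha$. For $j>1$, each occurrence of $\#_{j-1}$ is followed by a \emph{$j$-block}, namely the longest, possibly empty, factor starting right after it and using only $\#_j,\dots,\#_k$.

A \emph{witness} is such a word with three kinds of annotation. One position is marked as the \emph{anchor}. For each $i\in[1,k]$, one position with letter $\rho$ is marked as \emph{pointer} $i$. Finally, every position has, for each $i$, an $i$th \emph{sign} from $\{<,=,>\}$. We impose two conditions.
\begin{description}
\item[(W1)] If the anchor has letter $\rho$, then it coincides with pointer $1$. Moreover, the first sign is $=$ at some position of $\beta$ and, for each $j$, at some occurrence of $\#_j$ in every $j$-block.
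\item[(W2)] If the anchor has letter $\#_k$, then, for each $j$, there is a last occurrence of $\#_j$ at or before the anchor, and the $j$th sign there is $=$. Moreover, $\beta$ with its signs is in $\Lc$ when $=$ is read as $1$ and the other signs as $0$.
\end{description}
Witnesses form a regular language. Let $\mathcal A$ be an automaton for it in which every state lies on an accepting path. The \emph{letter} of a transition is the symbol it reads, without the annotation. Since $\zs$ and $\ze$ occur only at the two ends of a witness, a transition with letter $\zs$ leaves an initial state that has no incoming transitions. Likewise, a transition with letter $\ze$ enters a final state that has no outgoing ones.

\subsection{The Program}

The EDB predicates are $\p{In}$, $\p{Out}$, $\p{End}$, and one predicate $\tau$ for each transition $\tau$ of $\mathcal A$. We write $\sigma(X)$, $\p{anchor}(X)$ and $\p{sign}_{i,\lambda}(X)$ to say that $X$ carries a transition with, respectively, letter $\sigma$, the anchor mark, and $i$th sign $\lambda$. Further:
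\begin{itemize}
\item $\p{link}(X)$ means $\tau(X)\wedge\nx\tau'(X)$ for some $\tau,\tau'$ such that $\tau'$ starts where $\tau$ ends;
\item $\p{ptr}_i(X)$ means the same, with $\tau$ marked as pointer $i$;
\item $\p{skip}(X)$ means the same, with the letter of $\tau$ different from $\rho$.
\end{itemize}
Each abbreviation is a disjunction of conjunctions of EDB atoms, so a rule using it stands for finitely many ordinary rules. For $Z\in\{X,Y\}$, we say that $P$ \emph{spreads along} $Z$ if the program contains
\[
P(X)\leftarrow\nx P(X)\wedge\p{link}(Z),\qquad P(X)\leftarrow\pv\big(P(X)\wedge\p{link}(Z)\big).
\]

The first group of rules detects three simple defects of the data and defines the goal:
\begin{gather}
\p{Win}(X)\leftarrow\tau(X)\wedge\tau'(X)\ \ (\tau\ne\tau'),\qquad
\p{Win}(X)\leftarrow\sigma(X)\wedge\sigma'(Y)\ \ (\sigma\ne\sigma'),\label{r:clash}\\
F(X)\leftarrow\pv\p{End}(X),\quad F(X)\leftarrow\pv F(X),\quad
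\p{Win}(X)\leftarrow F(X)\wedge\p{End}(Y),\label{r:ends}\\
\p{Win}(X)\leftarrow\nx^{\pm1}\p{Win}(X),\qquad
G(X)\leftarrow\p{End}(X)\wedge\p{Win}(Y).\label{r:goal}
\end{gather}
The second group walks backwards from $\p{End}$ for as long as it finds a witness anchored at the current point. Here $S_1,S_2,S_3$ spread along $X$:
\begin{gather}
C(X)\leftarrow\p{End}(X)\wedge\ze(Y),\qquad C(X)\leftarrow\nx\p{OK}(X),\label{r:sweep}\\
\begin{gathered}
S_1(X)\leftarrow C(Y)\wedge\p{anchor}(X),\qquad S_2(X)\leftarrow S_1(X)\wedge\zs(X),\\
S_3(X)\leftarrow S_2(X)\wedge\ze(X),\qquad\p{OK}(X)\leftarrow S_3(X)\wedge\p{anchor}(X).
\end{gathered}\label{r:inspect}
\end{gather}
The third group moves $V$ inside a zone. Let
\[
\Theta=\{({=},0,{<},1),\ ({>},0,{=},1),\ ({=},0,{=},0),\ ({=},1,{=},1)\}.
\]
For all $\theta=(\lambda,\delta,\lambda',\delta')\in\Theta$ and $i,j\in[1,k]$, the predicates $A_{\theta,i}$ and $B_{\theta,j}$ spread along $Y$, and we take
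\begin{gather}
V(X)\leftarrow\nx V(X)\wedge\p{link}(Y),\qquad
V(X)\leftarrow\pv\big(V(X)\wedge\p{skip}(Y)\big),\label{r:chain}\\
\begin{gathered}
A_{\theta,i}(X)\leftarrow\p{ptr}_i(X)\wedge\nx^{\delta}V(Y),\\
B_{\theta,j}(Y)\leftarrow A_{\theta,i}(X)\wedge\p{sign}_{i,\lambda}(X)\wedge\p{sign}_{j,\lambda'}(Y),\\
V(X)\leftarrow\nx^{-\delta'}\big(B_{\theta,j}(X)\wedge\p{ptr}_j(X)\big).
\end{gathered}\label{r:arc}
\end{gather}
The last group carries $V$ from one zone to the next, starts it, and reads off the result. Here $J_1,J_2$ spread along $Y$:
\begin{gather}
\begin{gathered}
J_1(X)\leftarrow V(Y)\wedge\p{In}(X),\qquad
J_2(X)\leftarrow\pv\big(J_1(X)\wedge\ze(Y)\big),\\
V(X)\leftarrow J_2(X)\wedge\p{Out}(X),
\end{gathered}\label{r:jump}\\
V(X)\leftarrow\p{OK}(X)\wedge\zs(X),\qquad
\p{Win}(X)\leftarrow V(X)\wedge\p{End}(Y).\label{r:win}
\end{gather}
All these rules are linear. They define $\q_\Lc$, with goal predicate $G$.

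\subsection{The Behaviour of the Program on Arbitrary Data}

Call $\Db$ \emph{clean} if no object carries two transitions at one time, all transitions at one time have the same letter, and $\p{End}$ holds at no more than one time. By~\eqref{r:goal}, the answers are the pairs $(a,t)$ with $\p{End}(a,t)$ if $\p{Win}$ holds somewhere, and there are no answers otherwise. Rules~\eqref{r:clash} and~\eqref{r:ends} derive $\p{Win}$ exactly when $\Db$ is not clean. So assume that $\Db$ is clean and that $\p{End}$ holds at time $e$.

A \emph{run} is an object together with an interval on which its transitions form an accepting path of $\mathcal A$. It spells a witness, whose anchor and pointers are time points. The interval of a run is a \emph{zone}. Since letters are common to all objects, any two zones are equal or disjoint. A zone is \emph{certified} if each of its points is the anchor of a run. Let $Z_1,\dots,Z_m$ be the longest sequence of adjacent certified zones ending at $e$, possibly with $m=0$. We call these zones \emph{active}.

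A \emph{claim} in a zone $Z$ is a triple $(p,t,\lambda)$ with $p,t\in Z$ such that, for some $i$, one object satisfies both $\p{ptr}_i$ at $p$ and $\p{sign}_{i,\lambda}$ at $t$. This object need not belong to a run. For each $(\lambda,\delta,\lambda',\delta')\in\Theta$, any two claims $(p,t,\lambda)$ and $(p',t,\lambda')$ give an \emph{arc} from $p+\delta$ to $p'+\delta'$. A \emph{barrier} is a point $p\in Z$ with letter $\rho$ such that no arc leads from a point $\le p$ to a point $>p$. Cutting $Z$ just after each barrier divides it into intervals, which we call \emph{levels}.

Number the levels of each active zone by increasing integers, starting with $0$ and not necessarily consecutive. There is a \emph{jump} from $p\in Z_b$ to $p'\in Z_{b+1}$ if one object has $\p{In}$ at $p$ and $\p{Out}$ at $p'$. For $b<m$, let $f_b(v)$ be the largest number of a level of $Z_{b+1}$ entered by a jump from a level of $Z_b$ with number at most $v$. If there is no such jump, let $f_b(v)=0$. The maps $f_b$ are non-decreasing.

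\begin{lemma}\label{lem:semantics}
$\p{Win}$ holds iff $m\ge1$ and $f_{m-1}(\cdots f_1(0)\cdots)$ is the number of the last level of $Z_m$.
\end{lemma}

The next lemma is the central step. It holds for every clean database, including those that do not encode any data word.

\begin{lemma}\label{lem:barriers}
A certified zone $Z$ has at most $c_\Lc(|Z|)$ barriers.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of barriers, and suppose that $(x,t,{=})$ is a claim with $x\in\Gamma$. Then:
\begin{enumerate}
\item[(a)] There is no claim $(p,t,{=})$ with $p\ne x$. If $p>x$, it would give an arc from $x$ to $p$. If $p<x$, it would give an arc from $p+1\le x$ to $x+1$.
\item[(b)] Neither $(x,t,{<})$ nor $(x,t,{>})$ is a claim, since either would give an arc from $x$ to $x+1$.
\end{enumerate}
For $t\in Z$, let $d(t)$ be the barrier $x$ for which $(x,t,{=})$ is a claim, or a dummy token if there is none. This is well defined by~(a). Let $\zs\rho^n\alpha\beta\ze$ be the letters of $Z$, and let $w$ be $\beta$ with the tokens $d(t)$. We show that $w$ serves $\Gamma$.

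For each $x\in\Gamma$, apply (W1) to a run anchored at $x$. It shows that $x$ occurs in $w$, and that every $j$-block has a position $t$ with letter $\#_j$ and $d(t)=x$.

Now let $\bar x\in\Gamma^k$. Choose successively positions $t_1<\dots<t_k$ such that $t_j$ has letter $\#_j$, $d(t_j)=x_j$, and $t_{j+1}$ lies in the $(j+1)$-block following $t_j$. These blocks are nested, so $t_j$ is the last occurrence of $\#_j$ at or before $t_k$. Take a run anchored at $t_k$. By (W2), its $j$th sign at $t_j$ is $=$, and so its pointer $j$ is $x_j$ by~(a). By~(b) and the definition of $d$, its $j$th sign at any $t$ is $=$ iff $d(t)=x_j$. The second part of (W2) now says that $w[\bar x]\in\Lc$.
\end{proof}

Items $(i)$--$(iii)$ of Theorem~\ref{thm:transfer} follow from Lemmas~\ref{lem:mon}, \ref{lem:semantics} and~\ref{lem:barriers}. For $(iv)$, we build zones in which all signs are truthful, so that no arc leads forwards. Appendix~\ref{app:program} gives the details.

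\section{Undecidability for Disconnected Queries}\label{sec:undec}

We can now prove the main result.

\begin{theorem}\label{thm:main}
From a deterministic two-counter machine $M$ one can compute a role-free \lm-query $\q_M$ that is \FO-rewritable if $M$ halts, and is \NC-hard otherwise. Each of the following properties of role-free \lm-queries is undecidable: \FO-rewritability, membership in \AC, \NC-hardness, membership in $\ACC\setminus\AC$, and \NC-completeness. If $\ACC\ne\NC$, then so is membership in \ACC.
\end{theorem}

\begin{proof}
Let $\q_M=\q_{\Lc_M}$, with $\Lc_M$ from Theorem~\ref{thm:spec}. If $M$ halts, $\q_M$ is \FO-rewritable by Theorem~\ref{thm:transfer}$(i)$. Otherwise, $\q_M$ and \Mon{} reduce to each other by Theorem~\ref{thm:transfer}$(iii)$ and $(iv)$, so $\q_M$ is \NC-hard. Since halting is undecidable~\cite{Minsky}, this settles the first three properties and the last sentence.

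The remaining two require a case distinction, as we do not know the exact complexity of \Mon. Any regular language $R$ gives a role-free linear query: write the transitions of a deterministic automaton as rules, mark the end of the word by an EDB predicate, and accept outright, as in~\eqref{r:clash} and~\eqref{r:goal}, if an object carries two letters at once. This query is hard for $R$ and has \AC{} circuits with oracle gates for $R$. Parity thus gives a query $\q'$ in $\ACC\setminus\AC$, and the word problem of the group $S_5$ gives an \NC-complete query $\q''$~\cite{Barrington}. We take them over predicates not used in $\q_M$. The unions $\q_M\vee\q'$ and $\q_M\vee\q''$ are then role-free linear queries to which both of their disjuncts reduce.

If $\Mon\in\ACC$, then $\q_M$ is in $\ACC\setminus\AC$ iff $M$ does not halt. If $\Mon\notin\ACC$, then $\q_M\vee\q'$ is in $\ACC\setminus\AC$ iff $M$ halts. Similarly, if $\Mon\in\NC$, then $\q_M$ is \NC-complete iff $M$ does not halt. If $\Mon\notin\NC$, then $\q_M\vee\q''$ is \NC-complete iff $M$ halts. In every case the property is undecidable.
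\end{proof}

This covers three of the four cases distinguished in~\cite{AGRZ}. We can handle the fourth by slightly relaxing linearity.

\begin{theorem}\label{thm:nonlinear}
From $M$ one can compute a role-free \md-query with a single non-linear rule that is in \NC{} if $M$ halts, and is \LS-hard otherwise. Hence, if $\LS\not\subseteq\NC$, both properties are undecidable for such queries.
\end{theorem}

The modified query passes a single time point from zone to zone, in place of an initial segment, and so can compose arbitrary maps. It uses $V$ only to check that this point ends a level.

\section{Intermediate Queries and Decidability of Containment}\label{sec:further}

Every regular language outside \AC{} is hard for some $\MOD_p$~\cite{BCST}, and so is every \LS-hard problem. Disconnected queries do not respect this gap.

\begin{theorem}\label{thm:hierarchy}
There are role-free \lm-queries $\q_2,\q_3,\dots$ such that no $\q_r$ is in \AC, no $\MOD_p$ reduces to any $\q_r$, and $\q_r$ does not reduce to $\q_s$ for $r<s$.
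\end{theorem}

\begin{proof}
Let $\q_r=\q_{\Lc_r}$, with $\Lc_r$ from Lemma~\ref{lem:slow}. By Theorem~\ref{thm:transfer}$(ii)$, $\q_r$ has polynomial-size circuits of depth $O((\log N)^{1/r})$, and hence so does every problem that reduces to it. By~\eqref{eq:boppana}, such a problem has average sensitivity at most
\begin{equation}\label{eq:sens}
2^{O((\log N)^{1/r}\log\log N)}.
\end{equation}
For $r\ge2$ this is $o(N)$, whereas $\MOD_p$ has average sensitivity $\Omega(N)$.

Now put $d=\lfloor(\log N)^{1/r}\rfloor$ and consider the parity of the first $2^d$ of $N$ input bits. It has a formula of depth $2d$ and size $2^{O(d)}$, so it reduces to \Mon{} with width $n=4d+2$. As $n^r=O(\log N)$, Lemma~\ref{lem:slow} gives a word of length $\mathrm{poly}(N)$ that serves $n$ tokens. This function therefore reduces to $\q_r$ by Theorem~\ref{thm:transfer}$(iv)$. Its average sensitivity is $2^d$. This eventually exceeds every power of $\log N$, so $\q_r\notin\AC$. It also eventually exceeds~\eqref{eq:sens} with any $s>r$ in place of $r$, so $\q_r$ does not reduce to $\q_s$.
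\end{proof}

Thus no finite list of complete problems describes the data complexity of \lm-queries. The other classical problem of static analysis behaves quite differently. Say that one query is \emph{contained} in another if, over every database, each answer to the first is an answer to the second.

\begin{theorem}\label{thm:containment}
Containment of role-free \md-queries is decidable.
\end{theorem}

The proof summarises a model by the conditions that some object satisfies at each time, in the manner of the quasimodels of~\cite{HWZ}, and expresses non-containment in MSO over $(\mathbb Z,<)$.

\section{Conclusions and Future Work}\label{sec:concl}

The decision procedures known for monadic datalog and for LTL have no counterpart for their combination, even with linear rules, unary predicates, and next and previous as the only operators. The same fragment has infinitely many degrees of data complexity, although its containment problem is decidable. Three questions remain.
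\begin{enumerate}
\item Is \LS-hardness undecidable for \emph{linear} queries with $\nx$ and $\pv$? Our reduction shows that it is if \Mon{} is \LS-hard. Compare the open questions on layered grid graphs in~\cite{ABCDR}.
\item Is \FO-rewritability decidable for disconnected queries with $\nx$ alone? Both the inspection of witnesses and the arcs rely on moving in two directions.
\item Are the queries $\q_r$ outside \ACC? Of the four cases in~\cite{AGRZ}, $\ACC\setminus\AC$ is the only one that Theorem~\ref{thm:hierarchy} does not exclude for them.
\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:mon}]
$(i)$ Push negations to the leaves and insert unary gates so that all leaves have depth $d$. We work on the chain $[-d-1,d+1]$. For each subformula of height $h$, we build a sequence of non-decreasing maps that fixes every $v$ with $|v|>h$ and sends $0$ to $h+1$ or $-h-1$, according to whether the subformula is true or false.

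A literal needs one map, which sends $0$ to $\pm1$ and fixes everything else. For a disjunction of height $h$, concatenate the sequences of the disjuncts. After each of them, insert the map that sends $h$ to $h+1$, sends $[-h,h-1]$ to $0$, and fixes the rest. The value returns to $0$ after each false disjunct until a true one is met, and from then on it stays at $h+1$. Finish with the map that sends $[-h,h]$ to $-h-1$ and fixes the rest. Conjunctions are dual.

For the whole formula, prepend the constant map $0$ and shift the chain to $[0,2d+2]$. Every bit of the resulting tables is a constant or a literal.

$(ii)$ For $j,a\in[0,n]$ and $0\le s\le t\le m$, let $F_j(s,a,t)$ be the result of applying to $a$ the truncated maps $\min(f_{s+1},j),\dots,\min(f_t,j)$, in this order. The function $F_0$ is trivial, and we need $F_n(0,0,m)$. It suffices to define $F_{j+1}$ from $F_j$ by a fixed first-order formula with parameter $j$. Each of the $n$ stages then costs constant depth and polynomial size.

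Let $\nu(s,a)$ be the least $t>s$ with $f_t(F_j(s,a,t-1))>j$, or $\infty$ if there is none. Put $u=\nu(s,a)$. For $t<u$ we have $F_{j+1}(s,a,t)=F_j(s,a,t)$. Call $t>s$ a \emph{peak} if $F_{j+1}(s,a,t)=j+1$. The peaks are $u$ and its finite iterates under $\nu(\cdot,j+1)$. We claim that $t$ is a peak iff
\[
u\le t\quad\text{and}\quad\nu(u',j+1)\le t\ \text{ for all }u'\in[u,t-1].
\]
If this condition holds, the iterates increase strictly and cannot pass over $t$, so they reach it. Conversely, let $t$ be a peak and $u'\in[u,t-1]$. Since $F_{j+1}(s,a,u')\le j+1$, monotonicity gives $F_{j+1}(u',j+1,t)=j+1$. Hence $\nu(u',j+1)\le t$.

Finally, for $t\ge u$ we have $F_{j+1}(s,a,t)=F_j(v,j+1,t)$, where $v$ is the last peak not exceeding $t$. This description of $F_{j+1}$ is first-order.
\end{proof}

\section{Proofs for Section~\ref{sec:spec}}

\begin{proof}[Proof of Lemma~\ref{lem:protocol}]
The division into lines, the states and the actions depend only on the letters. The value $\kappa_i(y)$, and whether $d_i=y$, are first-order definable from the positions carrying $y$. So (S1)--(S4) are conditions on each $y\in\Gamma$ separately. For a move $(p,c,c',p')$, condition (S5) says the following for all $x,y\in\Gamma$. If $d_i=x$, then the last earlier call with token $x$ is a line $j>1$ with $q_{j-1}=p$, $q_i=p'$, $\kappa_{j-1}(x)=c$ and $\kappa_i(x)=c'$; and, unless $y=x$, the values $\kappa_i(y)$ and $\kappa_{j-1}(y)$ are equal or both undefined. This is a first-order property of $w[x,y]$.

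Suppose that $w$ serves $\Gamma\ne\emptyset$. We prove by induction on $i$ that, if $\kappa_i$ is total on $\Gamma$, then $(q_i,\kappa_i)$ is reachable from the initial configuration on $\Gamma$. For a call this is (S2), and for a test it follows from (S3) and the induction hypothesis.

For a move we argue under the assumption that $\Tc$ does not accept $\Gamma$, as there is nothing to prove about $\Gamma$ otherwise. If $d_i\notin\Gamma$, then, by (S4), $\kappa_{i-1}$ is total and $q_{i-1}=q_{\mathrm{acc}}$. The induction hypothesis then contradicts the assumption. So $d_i\in\Gamma$. The colouring $\kappa_{j-1}$ in (S5) has the same domain as $\kappa_i$, so $(q_{j-1},\kappa_{j-1})$ is reachable, and hence so is $(q_i,\kappa_i)$. This completes the induction under the assumption. By (S1), the last line is then a reachable accepting configuration, a contradiction. Thus $\Tc$ accepts $\Gamma$.

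Now suppose that $\Tc$ accepts all finite sets, and let $|\Gamma|=n$. For $A\subseteq\Gamma$ and a token $d\notin A$, we define a sequence of lines $P(A,d)$ by induction on $|A|$. It begins with a call that has token $d$ and lists the initial configuration on $A$. It then follows a shortest accepting run on $A$:
\begin{itemize}
\item for a test, append a line with that action, listing the next configuration;
\item for a move applied to $x\in A$, append $P(A\setminus\{x\},x)$, and then a line with that action and token $x$, listing the next configuration.
\end{itemize}
The last line of $P(A,d)$ has state $q_{\mathrm{acc}}$ and colours exactly $A$, which gives (S4). All calls in $P(A\setminus\{x\},x)$ except the first have tokens in $A\setminus\{x\}$. So the first is the last call with token $x$ before the move, and the line preceding it lists the configuration to which the move applies. This gives (S5). Conditions (S2) and (S3) are immediate, and (S1) holds for $A=\Gamma$. Hence $P(\Gamma,d)$ serves $\Gamma$.

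A shortest accepting run on at most $n$ tokens has $2^{O(n)}$ steps, and the recursion has depth $n$. The length is therefore $2^{O(n^2)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Add a letter $\flat$ to $\Sigma$. We require a word to be a sequence of \emph{segments}. A segment is a letter of $\Sigma$, whose token is irrelevant, followed by groups of three positions with letter $\flat$. Each group \emph{lists} a triple of tokens. Let $O(\bar a)$ be the set of segments that list $\bar a$. The specification $\Lc'$ demands, for all $\bar a,\bar b\in\Gamma^3$:
\begin{enumerate}
\item $O(\bar a)\ne\emptyset$, and $O(\bar a)$ and $O(\bar b)$ are equal or disjoint;
\item they are disjoint if $\bar a=(x,y,z)$ and $\bar b=(y,z,u)$ with $x,y,z,u$ distinct;
\item replacing each segment $s$, with first letter $\sigma$, by $(\sigma,[s\in O(\bar a)],[s\in O(\bar b)])$ gives a word of $\Lc$.
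\end{enumerate}
These are MSO conditions on six tokens.

$(i)$ Let $c_\Lc\le K$, and let $w'$ serve $\Gamma\neq\emptyset$ for $\Lc'$. Call the sets $O(\bar a)$, for $\bar a\in\Gamma^3$, \emph{classes}. Replace each segment by its first letter, paired with the class that contains the segment, or with a dummy token if there is none. By conditions 1 and 3, the resulting data word serves the set of classes for $\Lc$. So there are at most $K$ classes. Order $\Gamma$ linearly and colour each increasing triple by its class. By condition 2, no four tokens have all their increasing triples of one colour. Ramsey's theorem now bounds $|\Gamma|$ in terms of $K$.

$(ii)$ Regard the $n\ge2$ tokens as binary strings of length $\lceil\log n\rceil$. For distinct strings $x,y$ of equal length, let $\Delta(x,y)=(i,x_i)$, where $i$ is the first place at which they differ. Let $\Delta(x,x)=(1,0)$. If $x\ne y\ne z$, then $\Delta(x,y)\ne\Delta(y,z)$, because equal first components force different second components. Write the values of $\Delta$ as binary strings of equal length, and put
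\[
\chi(x,y,z)=\Delta\big(\Delta(x,y),\Delta(y,z)\big).
\]
Applying the observation twice gives $\chi(x,y,z)\ne\chi(y,z,u)$ for distinct $x,y,z,u$. The range of $\chi$ has $O(\log\log n)$ elements, so it is served for $\Lc$ by a word of length $2^{O((\log\log n)^2)}=O(n)$. Replace each position $(\sigma,d)$ of that word by a segment with first letter $\sigma$ that lists $\chi^{-1}(d)$. The result satisfies conditions 1--3 and has length $O(n^4)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Use a one-letter alphabet, and read a word of length divisible by $r$ as a sequence of $r$-tuples of tokens. Say that $\bar a$ \emph{doubles} $\bar b$ if $\bar a$ occurs at least twice before the first $\bar b$ and at least twice between any two occurrences of $\bar b$. The $2r$-specification $\Lc_r$ demands that every tuple in $\Gamma^r$ occurs and that, of any two distinct tuples, one doubles the other.

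If $\bar a$ doubles $\bar b$, it occurs at least twice as often. Sorting the $n^r$ tuples by frequency gives the lower bound. For the upper bound, enumerate the tuples as $\bar a_1,\bar a_2,\dots$, and put $z_1=\bar a_1$ and $z_{i+1}=z_iz_i\bar a_{i+1}$. In $z_{n^r}$, which consists of $2^{n^r}-1$ tuples, $\bar a_i$ doubles $\bar a_j$ whenever $i<j$.
\end{proof}

\section{Proofs for Section~\ref{sec:program}}\label{app:program}

\begin{proof}[Proof of Lemma~\ref{lem:semantics}]
We establish three facts.

\emph{(A) $\p{OK}$ holds at $t$ iff $t\le e$, the letter at $e$ is $\ze$, and every point of $[t,e]$ is the anchor of a run.}
For an object $a$, the predicates $S_i(a)$ spread exactly over maximal intervals whose consecutive points are joined by $\p{link}(a)$. In such an interval, $\zs$ can only be the first letter and $\ze$ only the last, and both occur iff the interval is that of a run of $a$. A run has exactly one anchor. So~\eqref{r:inspect} derives $\p{OK}(a,t)$ iff $C$ holds at $t$ and $a$ has a run anchored at $t$. Together with~\eqref{r:sweep}, this proves (A). It follows that $\p{OK}(X)\wedge\zs(X)$ is satisfied exactly at the first points of the active zones.

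\emph{(B) None of $V$, $A_{\theta,i}$, $B_{\theta,j}$, $J_1$, $J_2$ holds before $Z_1$, and their facts after $e$ do not contribute to their facts up to $e$.}
All derivations of these predicates pass through the first rule of~\eqref{r:win}. The only later steps that change time without a link use the rule for $J_2$ in~\eqref{r:jump}, which moves forwards from a point with letter $\ze$. No link joins a point of a zone to a point outside it. This proves (B). In particular, $V$ holds nowhere if $m=0$.

\emph{(C) From $V$ at a point $t$ of a zone $Z$, the third group of rules derives $V$ exactly at the points of $Z$ up to the end of the level of $t$.}
Any two consecutive points of $Z$ are linked by some object, so a predicate that spreads along $Y$ fills $Z$. Hence~\eqref{r:arc} carries $V$ precisely along the arcs. By the first rule of~\eqref{r:chain}, the derived set is an initial segment of $Z$. An initial segment ending at $p$ is closed under arcs and the second rule of~\eqref{r:chain} iff $p$ is a barrier or the last point of $Z$. This proves (C).

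Rules~\eqref{r:jump} carry $V$ between active zones precisely along the jumps. By (A)--(C), $V$ therefore holds in $Z_b$ exactly on the levels with numbers up to some $v_b$, where $v_1=0$ and $v_{b+1}=f_b(v_b)$. As $\Db$ is clean, $\p{Win}$ holds iff $V$ holds at $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Being clean is an \FO-property. On clean databases, so is being a run: the first letter is $\zs$, the last is $\ze$, and the object links all consecutive points. Consequently, zones, certified and active zones, claims, arcs, barriers and jumps are \FO-definable.

Suppose that the level numbers lie in $[0,n]$, with $n\ge1$. If $m\ge1$, let $f_m(v)$ be $n$ when $v$ is at least the number of the last level of $Z_m$, and $0$ otherwise. Attach $f_b$ to the last point of $Z_b$, and the identity map to every other time point. By Lemma~\ref{lem:semantics}, this instance of \Mon{} is positive iff $\p{Win}$ holds. Its tables are first-order definable from the level numbers.

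For $(i)$ and $(ii)$, number the levels consecutively. By Lemma~\ref{lem:barriers}, we may take $n=\max(1,c_\Lc(N))$, or a constant if $c_\Lc$ is bounded. The property `at least $j+1$ barriers of the zone precede $t$' is first-order definable from the same property for $j$. So the level numbers are computable in polynomial size and depth $O(n)$, and are \FO-definable for constant $n$. Now apply Lemma~\ref{lem:mon}$(ii)$.

For $(iii)$, take $n=N$ and number each level by the distance from the first point of its zone to its own first point. This is computable in \AC. Given a candidate answer $(a,t)$, append one more map: the constant $0$ if $\p{End}(a,t)$ is absent, the constant $n$ if it is present and $\Db$ is not clean, and the identity otherwise. If $\Db$ is not clean or has no $\p{End}$ fact, let all the earlier maps be identities.

For $(iv)$, let $w$ have length $\ell$ and serve $\Gamma=[1,n]$, so that $n\le\ell$. Let $U_{k+1}$ be the empty data word, and put
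\[
U_j=(\#_j,1)\,U_{j+1}\,(\#_j,2)\,U_{j+1}\cdots(\#_j,n)\,U_{j+1}.
\]
Consider $\zs\rho^nU_1w\ze$, with positions numbered from $0$. The positions with letter $\rho$ are then the elements of $\Gamma$. Let $d(t)$ be the token at position $t$ if there is one and it belongs to $\Gamma$, and let $d(t)=0$ otherwise.

For each position, we choose a witness anchored there. If the anchor is $x\in\Gamma$, all pointers are at $x$. If it has letter $\#_k$, pointer $j$ is at the token of the last $\#_j$ at or before it. In the other cases, all pointers are at $1$. A pointer at $p$ receives, at each position $t$, the sign that correctly compares $p$ with $d(t)$. Condition (W1) holds because every $j$-block is a copy of $U_j$ and every token of $\Gamma$ occurs in $w$. Condition (W2) holds because $w$ serves $\Gamma$. Write an accepting path for each witness on a separate object. This gives a certified zone.

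In this zone, the first element of $\Theta$ gives only arcs from $d(t)$ to $p'+1$ with $p'<d(t)$. The second gives only arcs from $p>d(t)$ to $d(t)+1$. The other two give only loops. No arc leads forwards, so the barriers are $1,\dots,n$. With consecutive numbering, position $v+1$ lies in level $v$, for each $v\in[0,n]$.

Given an instance $g_1,\dots,g_m$ of \Mon{} of width $n$, place $m+1$ copies of this zone side by side, with disjoint sets of objects. For each $b\in[1,m]$ and $v\in[0,n]$, add an object with $\p{In}$ at position $v+1$ of copy $b$ and $\p{Out}$ at position $g_b(v)+1$ of copy $b+1$. Add $\p{End}(a,e)$ for a new object $a$ and the last time point $e$. The database is clean, all copies are active, and $f_b=g_b$. By Lemma~\ref{lem:semantics}, $(a,e)$ is an answer iff the instance is positive. Only the $\p{Out}$ facts depend on the instance, each on one bit, and the size is $\mathrm{poly}(\ell,m)$.
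\end{proof}

\section{Proofs for Section~\ref{sec:undec}}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Modify $\q_M$ using new IDB predicates $W,H$ and a new EDB predicate $\p{Src}$. Replace $V$ by $W$ in~\eqref{r:jump}, and replace~\eqref{r:win} by
\begin{gather*}
W(X)\leftarrow\pv\big(\p{OK}(X)\wedge\zs(X)\big)\wedge\p{Src}(Y),\qquad V(X)\leftarrow W(X),\\
\p{Win}(X)\leftarrow W(X)\wedge\p{End}(Y),\qquad H(X)\leftarrow\p{OK}(X)\wedge\p{link}(X),\\
\p{Win}(X)\leftarrow W(X)\wedge\nx V(Y)\wedge H(Z).
\end{gather*}
Only the last rule is non-linear.

Let $\Db$ be clean, with $\p{End}$ at $e$. Facts (A)--(C) from the proof of Lemma~\ref{lem:semantics} hold as before, with $W$ added to the list in (B). Call the second point of an active zone a \emph{source} if $\p{Src}$ holds there. Within the active zones, $W$ holds exactly at the points reachable from sources by jumps, and $H$ holds at all points except the last point of each zone. Moreover, $H$ does not hold after $e$. Call a point \emph{good} if it ends its level. By (C), $\p{Win}$ holds iff a point that is not good is reachable, or two points of one zone are reachable, or $e$ is reachable.

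By cutting a path at its first point that is not good, we may restrict this test to paths in which all points except possibly the last are good. If $M$ halts, each active zone has a bounded number of good points, by Lemma~\ref{lem:barriers}. Reachability along such paths then amounts to iterated products of Boolean matrices of constant size, with \FO-definable entries. So the query is in \NC.

Suppose that $M$ does not halt, and let $g_1,\dots,g_m\colon[1,n]\to[1,n]$ be arbitrary maps. Deciding whether $g_m(\cdots g_1(1)\cdots)=n$ is \LS-hard: take each $g_b$ to be the successor function on the configurations of a logspace machine. Place side by side $m+2$ copies of the zone from the proof of Theorem~\ref{thm:transfer}$(iv)$, which has size $\mathrm{poly}(n)$ by Theorem~\ref{thm:spec}. Put $\p{Src}$ at position $1$ of the first copy, and $\p{End}$ at the last time point $e$. For $b\in[1,m]$ and $v\in[1,n]$, add a jump from position $v$ of copy $b$ to position $g_b(v)$ of copy $b+1$. Add one more jump, from position $n$ of copy $m+1$ to $e$. Use a separate object for each jump. At most one point of each zone is reachable, and it is good. So $\p{Win}$ holds iff $g_m(\cdots g_1(1)\cdots)=n$.
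\end{proof}

\section{Proofs for Section~\ref{sec:further}}

\begin{proof}[Proof of Theorem~\ref{thm:containment}]
Grouping atoms by their variable, write each rule of a query $(\pi,G)$ as
\[
P(X)\leftarrow\varphi_0(X)\wedge\varphi_1(Y_1)\wedge\dots\wedge\varphi_n(Y_n),
\]
with distinct variables $X,Y_1,\dots,Y_n$. Let $\Phi$ be the set of all conjunctions $\varphi_i$ that arise. A \emph{$\pi$-profile} $g$ assigns a set $g(\varphi)\subseteq\mathbb Z$ to each $\varphi\in\Phi$. A \emph{history} is a non-empty finite set of EDB facts about one object. It \emph{fits} $g$ if it can be extended by IDB facts about that object so that, for every $t\in\mathbb Z$:
\begin{itemize}
\item if $\varphi\in\Phi$ is true at $t$, then $t\in g(\varphi)$;
\item for each rule as above, if $\varphi_0$ is true at $t$ and $t\in g(\varphi_i)$ for all $i\ge1$, then $P$ is true at $t$.
\end{itemize}
It fits $g$ \emph{avoiding} $\ell$ if such an extension makes $G$ false at $\ell$.

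A pair $(a,\ell)$, with $a$ an object of $\Db$ and $\ell\in\mathrm{tem}(\Db)$, is not an answer iff there is a profile that all histories of $\Db$ fit, with the history of $a$ fitting it avoiding $\ell$. In one direction, let $g(\varphi)$ be the set of times at which some object satisfies $\varphi$ in the least model. In the other, the union of the extensions is a model without $G(a,\ell)$.

We claim that $(\pi_1,G_1)$ is not contained in $(\pi_2,G_2)$ iff there are a finite interval $I$, a point $\ell\in I$, a history $h$ within $I$ and a $\pi_2$-profile $g_2$ such that
\begin{enumerate}
\item $h$ fits $g_2$ avoiding $\ell$, and
\item for every $\pi_1$-profile $g_1$ that $h$ fits avoiding $\ell$, some history within $I$ fits $g_2$ but not $g_1$.
\end{enumerate}
Suppose that $(a,\ell)$ is an answer over $\Db$ to the first query only. Take $I=\mathrm{tem}(\Db)$, the history $h$ of $a$, and a profile $g_2$ showing that $(a,\ell)$ is not an answer to the second query. Condition 2 is then met by histories of $\Db$. Conversely, given $I,\ell,h,g_2$, form a database with one object for each of the finitely many histories within $I$ that fit $g_2$. The object with history $h$, paired with $\ell$, is an answer to the first query by condition 2, and is not an answer to the second by condition 1.

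Histories, their extensions and profiles are fixed-length tuples of subsets of $\mathbb Z$. The criterion is therefore an MSO sentence over $(\mathbb Z,<)$, computable from the two queries. This structure is interpretable in $(\mathbb N,<)$, whose MSO theory is decidable~\cite{Buchi}.
\end{proof}

\end{document}
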